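# Minimax Uniform Rates for the Recent History Functional Linear Model with Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine optimal sup-norm rates for the regression surface of the recent history functional linear model, with a known window, when $n$ subjects are observed with error at a few random times. We assume bounded fourth moments, a positive Lipschitz design density, and a positive probability of at least two visits.

For a fixed lag basis with uniformly invertible induced covariance, and coefficient functions with $r$ bounded derivatives, the minimax rate is $(\log n/n)^{r/(2r+1)}$.

We then drop the finite expansion. Let the surface have $p$ bounded derivatives in the lag and $r\le p$ in time, and let the predictor covariance be bounded below, as a quadratic form, by a smoothing operator of order $a>1$. The minimax rate is $(\log n/n)^\rho$, where
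$$\frac1\rho=2+\frac1r+\frac1p\Big(2a+1+\frac{a}{2p+a}\Big).$$
The term $a/(2p+a)$ cannot be avoided even for known covariances within constant factors of a Matérn covariance. It disappears under a range condition that holds for Brownian and Ornstein–Uhlenbeck predictors. The estimator is tuned using $p$, $r$ and $a$, and needs no knowledge of the means, covariances or design density.

## 1 Introduction

Many longitudinal studies see each subject only a few times, on irregular dates, and record every variable with error. No single trajectory can then be reconstructed, and a regression between two processes has to be learned by pooling subjects. When the response depends only on a recent stretch of the predictor, a natural model is
$$E\{Y(t)\mid X(s),\,s\in\Delta_t\}=\alpha(t)+\int_{\Delta_t}\beta(s,t)X(s)\,ds,\qquad \Delta_t=[t-\delta_1,t-\delta_2].\tag{1.1}$$
This is the recent history functional linear model of Kim (2010) and Kim, Şentürk and Li (2011). Şentürk and Müller (2010) study a related model with a surface of product form.

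Kim (2010, Theorem 1) assumes that $\beta(\cdot,t)$ lies in the span of a fixed number $K$ of basis functions. He proves a uniform error bound of order $n^{-1/2}h^{-2}$, where $h$ is the order of the bandwidths used to smooth the covariance surfaces. His condition $nh^8=O(1)$ makes this at best $n^{-1/4}$. The sharper uniform rates of Li and Hsing (2010) for twice differentiable covariance surfaces lead, by the same plug-in argument, to $(\log n/n)^{1/3}$. Chapter 6 of Kim (2010) asks for a theory that lets $K$ grow and accounts for approximation error, ill-conditioning and the tuning parameter.

Minimax theory for regression on sparsely observed curves is recent. Yan and Yao (2026a) obtain optimal prediction rates for scalar and functional responses, the latter on a rectangular support. Yan and Yao (2026b) show that principal component regression is optimal for a scalar response, in $L^2$ and prediction loss, under spectral conditions. For a historical model, Kneip, Liebl and Otto (2026) derive rates with fully or densely observed curves. These results do not give the uniform risk in (1.1). There the operator to be inverted, and with it the eigenbasis, changes as the window slides.

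We give matching upper and lower bounds for this risk in three settings. All three assume a known window, bounded fourth moments, a positive Lipschitz design density and integer smoothness orders.

1. In Kim's fixed-basis setting, with $r$ derivatives in time, the rate is the univariate rate $(\log n/n)^{r/(2r+1)}$ of Stone (1982). For $r=2$ the exponent is $2/5$, in place of $1/4$ or $1/3$. The means and covariances need not be smooth.
2. For a general surface with $p$ derivatives in the lag and $r\le p$ in time, we find the rate when the covariance is only bounded below as a quadratic form. No condition is placed on eigenfunctions or eigenvalue gaps. To our knowledge the exponent, displayed in the abstract, is new.
3. For the same surfaces, a range condition of even order on the covariance gives a strictly faster optimal rate.

Optimal rates in inverse problems are usually derived from link conditions on the norm of the operator applied to a function. See Chen and Reiss (2011), Cardot and Johannes (2010) and, for the sup norm, Chen and Christensen (2018). The second and third results show that, in the present problem, knowing only the order of the quadratic form costs a power of $n$.

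Several ingredients are borrowed.

- Pooling products from distinct visits follows Yao, Müller and Wang (2005). Yan and Yao (2026a) use such products without presmoothing.
- Our penalized criterion is a weighted version of the one in Kim (2010, Section 5.4). It is a Tikhonov method with an estimated operator, as in Hall and Horowitz (2005).
- Targeting a local average is the mollifier method of Louis and Maass (1990). Bounding the risk by a modulus of continuity follows Donoho (1994).
- Taking medians over groups goes back to Nemirovsky and Yudin (1983).
- The least favorable covariance is built with the BFGS update from optimization (Nocedal and Wright, 2006).

Section 2 describes the data. Section 3 gives the estimator and the theorems. Sections 4 and 5 comment on tuning and on limitations. The assumptions and proofs are in Appendices A and B.

## 2 Data and Model

Subject $i=1,\dots,n$ has trajectories $(X_i,Y_i)$ on $[0,T]$, of which we observe
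$$X_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad Y_{ij}=Y_i(T_{ij})+e_{ij},\qquad j=1,\dots,N_i.$$
The times $T_{ij}$ are i.i.d. with unknown density $f$. For $Z=X$ or $Z=Y$, write $G_{XZ}(s,t)=\operatorname{cov}\{X(s),Z(t)\}$.

The lags $0\le\delta_2<\delta_1<T$ are known, and the time unit is chosen so that $\delta_1-\delta_2=1$. Model (1.1) holds for $t\in I=[\delta_1,T]$. The loss is
$$\|\hat\beta-\beta\|_\infty=\sup_{t\in I}\sup_{s\in\Delta_t}|\hat\beta(s,t)-\beta(s,t)|.$$

It is convenient to index the window by $u\in[0,1]$. Put $B_t(u)=B(u,t)=\beta(t-\delta_1+u,t)$ and
$$(\Gamma_tg)(u)=\int_0^1G_{XX}(t-\delta_1+u,\,t-\delta_1+u')\,g(u')\,du'.$$
Taking covariances with $X(s)$, $s\in\Delta_t$, in (1.1) gives
$$G_{XY}(t-\delta_1+u,\,t)=(\Gamma_tB_t)(u).\tag{2.1}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. For vectors, $|x|$ is the Euclidean norm and $|x|_M^2=x^{\mathrm T}Mx$. With $\mathcal F$ the Fourier transform and $\varsigma$ real, let
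$$\|g\|_{H^\varsigma}^2=\frac1{2\pi}\int(1+\xi^2)^\varsigma|\mathcal Fg(\xi)|^2\,d\xi .$$
Functions on an interval are extended by zero. For $a>1$, the Matérn covariance
$$A(s,s')=\frac1{2\pi}\int e^{i\xi(s-s')}(1+\xi^2)^{-a/2}\,d\xi\tag{2.2}$$
satisfies $\langle g,Ag\rangle=\|g\|^2_{H^{-a/2}}$. The case $a=2$ is an Ornstein–Uhlenbeck covariance.

## 3 Estimation and Asymptotic Properties

### 3.1 Proposed estimation algorithm

The algorithm inverts (2.1) at each time and smooths afterwards. Smoothing bias therefore comes from $\beta$ alone.

Let $\phi=(\phi_1,\dots,\phi_K)^{\mathrm T}$ be orthonormal in $L^2[0,1]$, and let $\nu(t)$ have entries $\nu_{kl}(t)=\langle\phi_k,\Gamma_t\phi_l\rangle$.

Fix $\kappa\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,p-1$. For a fixed basis, read $r$ for $p$ here. For a point $x$ in $[0,1]$ or in $I$, and $h$ at most half the length of that interval, set
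$$\kappa_{h,x}(y)=h^{-1}\kappa\{\pm(y-x)/h\}.$$
The sign is plus when $x$ is in the left half of the interval and minus otherwise. Thus $\kappa_{h,x}$ is supported in the interior of the interval.

**Step 1: batches.** Keep the $n'$ subjects with $N_i\ge2$, and use their visits $j=1,2$. If the visits have been sorted by time, first permute them at random. Put $J=\lceil32\log n\rceil$ and $m=\lfloor n'/(6J)\rfloor$. Form $J$ pairs of batches, all disjoint, with $3m$ subjects in each batch.

**Step 2: covariance functionals.** Arrange a batch into $m$ triples $(i,i',i'')$. Divide $[0,T]$ into $\lceil\sqrt m\,\rceil$ bins of equal length $\ell$. Let $n(s)$ count the times $T_{i''1}$ in the bin containing $s$, and put $\hat f(s)=\{1+n(s)\}/(m\ell)$. We estimate $G_{XZ}(\Phi)=\iint\Phi\,G_{XZ}$ by
$$\hat G_{XZ}(\Phi)=\frac1m\sum_{(i,i',i'')}\left\{\frac{\Phi(T_{i1},T_{i2})X_{i1}}{\hat f(T_{i1})}-\frac{\Phi(T_{i'1},T_{i2})X_{i'1}}{\hat f(T_{i'1})}\right\}\frac{Z_{i2}}{\hat f(T_{i2})}.\tag{3.1}$$
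The second term removes the product of the means.

**Step 3: inversion.** From the first batch of a pair, compute $\hat\nu_{kl}(\tau)=\hat G_{XX}(\Phi)$ with $\Phi(s,s')=\phi_k(s-\tau+\delta_1)\phi_l(s'-\tau+\delta_1)$. For $\psi\in\mathbb R^K$, positive definite matrices $Q,W$, and $\lambda=1/(mh_2)$, put
$$\hat w(\tau)=W^{-1}\hat\nu(\tau)\{\hat\nu(\tau)^{\mathrm T}W^{-1}\hat\nu(\tau)+\lambda Q\}^{-1}\psi.\tag{3.2}$$
For any vector $\theta$, the number $\hat w(\tau)^{\mathrm T}\theta$ is the value of $\psi^{\mathrm T}b$ at the minimizer of $|\hat\nu(\tau)b-\theta|_{W^{-1}}^2+\lambda|b|_Q^2$.

**Step 4: smoothing in time.** From the second batch of the pair, compute
$$\tilde\beta_\psi(t)=\hat G_{XY}(\hat\Phi),\qquad \hat\Phi(s,\tau)=\kappa_{h_2,t}(\tau)\,\hat w(\tau)^{\mathrm T}\phi(s-\tau+\delta_1).\tag{3.3}$$

**Step 5: medians.** Let $\hat\beta_\psi(t)$ be a median of the $J$ values of (3.3). Place equally spaced grids with mesh of order $1/n$ on $[0,1]$ and on $I$. Write $u^*$ and $t^*$ for the grid points nearest to $u=s-t+\delta_1$ and to $t$. The final estimator has two versions.

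- *Fixed basis.* Take $Q=W=I_K$. Let $\hat b_k(t)=\hat\beta_\psi(t^*)$, with $\psi$ the $k$th coordinate vector, and set $\hat\beta(s,t)=\sum_k\hat b_k(t)\phi_k(u)$.
- *General surface.* Take any $K\ge n$, and let $\phi$ span the splines of degree $p$ with simple knots on $K-p$ equal cells. Put
$$Q=I_K+\int_0^1\phi^{(p)}\phi^{(p)\mathrm T},\qquad W=I_K+h_0^{2p}Q,\qquad \psi_u=\int_0^1\kappa_{h_1,u}\,\phi,$$
and set $\hat\beta(s,t)=\hat\beta_{\psi_{u^*}}(t^*)$.

If $m$ is too small for the bandwidths below to be admissible, set $\hat\beta=0$.

### 3.2 Uniform convergence rates

Assumptions (A1)–(A3) of Appendix A describe the sampling scheme and require a positive Lipschitz design density and bounded fourth moments. Assumption (B) says that $B_t=b(t)^{\mathrm T}\phi$ for a fixed bounded basis, that $b$ has $r$ bounded derivatives, and that $\nu(t)$ is uniformly invertible.

Constants $c,C$ depend only on the constants in the assumptions, on $T,\delta_1,\kappa$, and, under (B), on the basis.

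**Theorem 1.** *Under (A1)–(A3) and (B), the fixed-basis estimator with $h_2=m^{-1/(2r+1)}$ satisfies*
$$P\Big\{\|\hat\beta-\beta\|_\infty>C\Big(\frac{\log n}{n}\Big)^{r/(2r+1)}\Big\}\le Cn^{-2}.$$

In the fixed-basis model, twice continuously differentiable covariance surfaces and an invertible $\nu(t)$ imply (B) with $r=2$, by (2.1). The rate is then $(\log n/n)^{2/5}$.

For a general surface, (C1) requires $p$ bounded derivatives of $B$ in $u$ and $r\le p$ in $t$. Assumption (C2) is a lower bound of order $a>1$ on $\langle g,\Gamma_tg\rangle$. It holds, for example, for every stationary predictor with spectral density at least $c(1+\xi^2)^{-a/2}$. It is preserved when any uncorrelated process is added to $X$. Assumption (C3), for even $a$, says that $\Gamma_t$ can be inverted on test functions with a loss of $a$ derivatives. Define
$$\rho(\gamma)=\Big(2+\frac1r+\frac\gamma p\Big)^{-1}.$$

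**Theorem 2.** *Assume (A1)–(A3), (C1) and one of the following.*

*(i) Assumption (C2) holds. In this case put $\gamma=2a+1+a/(2p+a)$ and $h_0=h_1^{1+1/(2p+a)}$.*

*(ii) Assumption (C3) holds. In this case put $\gamma=2a+1$ and $h_0=h_1$.*

*Let $\rho=\rho(\gamma)$, $h_1=m^{-\rho/p}$ and $h_2=m^{-\rho/r}$. Then, with $C$ independent of $K\ge n$, the general-surface estimator satisfies*
$$P\Big\{\|\hat\beta-\beta\|_\infty>C\Big(\frac{\log n}{n}\Big)^{\rho}\Big\}\le Cn^{-2}.$$

Both theorems cover the whole support, including the edges of the window and the ends of the study period.

### 3.3 Minimax lower bounds

**Theorem 3.** *Fix a law for $N$ with $P(N\ge2)>0$ and $EN^2<\infty$, and let the constant $L$ of Appendix A be sufficiently large. Let $\mathcal P$ be the class of distributions with this law of $N$ that satisfy the assumptions of Theorem 1, of Theorem 2(i), or of Theorem 2(ii). Let $\rho$ be the corresponding exponent. Then, for some $c>0$ that may also depend on the law of $N$,*
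$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P}P\Big\{\|\check\beta-\beta\|_\infty\ge c\Big(\frac{\log n}{n}\Big)^\rho\Big\}\ge\frac12,$$
*where the infimum is over all estimators.*

*In the setting of Theorem 2(i), the bound remains true when $X$ is Gaussian with a suitable known covariance $G_n$ such that*
$$C^{-1}\langle g,Ag\rangle\le\langle g,G_ng\rangle\le C\langle g,Ag\rangle\quad\text{for all }g\in L^2[0,T],\tag{3.4}$$
*with $C$ independent of $n$.*

All three rates are therefore optimal. In these sparse designs, using more than two visits can improve only the constants.

For an example, take $a=p=r=2$. An Ornstein–Uhlenbeck predictor gives the rate $(\log n/n)^{1/5}$. Over covariances comparable to it in the sense of (3.4), the optimal rate is $(\log n/n)^{6/31}$.

The proof shows where the difference comes from. A narrow bump in $\beta(\cdot,t)$ is paired with a smaller and faster oscillation spread over part of the window. A covariance satisfying (3.4) can map their sum to a very small multiple of the oscillation. The bump is then nearly invisible in the cross-covariance.

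## 4 Parameter Selection

The bandwidths $h_1$ and $h_2$ set the resolution of the estimate in lag and in time. The scale $h_0$ sets the resolution at which equation (2.1) is used. In Theorem 2(i) it is finer than $h_1$, and it equals the scale of the oscillation in the lower bound.

Once $K\ge n$, the number of basis functions has no effect on the error bound, and there is no upper limit on it. This agrees with the observation in Kim (2010, Section 5.4), following Cardot, Ferraty and Sarda (2003), that the penalty matters more than the size of the basis. None of the tuning parameters depends on $L$.

## 5 Discussion

Theorems 1 and 3 replace the known uniform bound for a fixed basis by the optimal one. Theorems 2 and 3 give optimal rates when the basis grows and the induced covariance matrices become ill-conditioned.

The results have several limits.

- They concern the estimator of Section 3.1. We do not claim these rates for Kim's estimator.
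- The lags are known, and the tuning uses $p,r,a$ and the choice between (C2) and (C3).
- A surface with $r>p$ is covered by taking $r=p$, but we do not determine the optimal rate for that smaller class.
- The sample splitting is designed for the proofs, and we have not studied its finite-sample efficiency.

## Appendix A: Assumptions

Group (A) is used throughout, (B) for a fixed basis, and group (C) for general surfaces. The number $L\ge1$ is fixed.

**(A1)** Subjects are i.i.d. and satisfy (1.1) with jointly measurable processes. Within a subject, the count $N$, the times $T_j$, the pair $(X,Y)$ and the error pairs $(\varepsilon_j,e_j)$ are mutually independent. The times are i.i.d., the error pairs are i.i.d. with mean zero, and $P(N\ge2)\ge1/L$.

**(A2)** On $[0,T]$, $1/L\le f\le L$ and $|f(s)-f(t)|\le L|s-t|$.

**(A3)** Each of $\sup_tEX(t)^4$, $\sup_tEY(t)^4$, $E\varepsilon^4$ and $Ee^4$ is at most $L$.

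**(B)** $B_t=\sum_{k=1}^Kb_k(t)\phi_k$ for fixed, known, bounded, orthonormal functions $\phi_k$. For an integer $r\ge1$, each $b_k$ has continuous derivatives of orders $0,\dots,r$ bounded by $L$. The smallest eigenvalue of $\nu(t)$ is at least $1/L$ on $I$.

Orthonormality is no restriction, by the Gram–Schmidt process.

**(C1)** For integers $1\le r\le p$, the derivatives $\partial_u^jB$, $0\le j\le p$, and $\partial_t^jB$, $0\le j\le r$, are continuous and bounded by $L$ on $[0,1]\times I$.

**(C2)** For a real $a>1$ and all $t\in I$, $g\in L^2[0,1]$ and $\varphi\in C_c^\infty(0,1)$,
$$\langle g,\varphi\rangle^2\le L\,\|\varphi\|_{H^{a/2}}^2\,\langle g,\Gamma_tg\rangle.$$

**(C3)** For an even integer $a\ge2$ and all $t\in I$ and $\varphi\in C_c^\infty(0,1)$, there is $\varphi^\sharp\in C^p[0,1]$ with
$$\Gamma_t\varphi^\sharp=\varphi,\qquad\|\varphi^\sharp\|\le L\|\varphi\|_{H^a},\qquad\|(\varphi^\sharp)^{(p)}\|\le L\|\varphi\|_{H^{a+p}}.$$

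By the Cauchy–Schwarz inequality in the Fourier domain, (C2) holds whenever $G_{XX}\ge A/L$ as quadratic forms. For even $a$, the covariance $A$ satisfies (C3) with $\varphi^\sharp=(1-\partial^2)^{a/2}\varphi$. Brownian motion satisfies both conditions with $a=2$ and $\varphi^\sharp=-\varphi''$, by integration by parts.

## Appendix B: Proofs

For the upper bounds we condition on $N_1,\dots,N_n$. By (A1), this fixes $m$ and the batches without changing the law of the data they contain. Outside an event of probability at most $e^{-n/(8L)}$ we have $n'\ge n/(2L)$, so that $m\asymp n/\log n$. We work on this event and take $n$ large. A vector $g\in\mathbb R^K$ is identified with the function $g^{\mathrm T}\phi$, so that $|g|=\|g\|$.

### B.1 Three lemmas

**Lemma 1.** *Under (A1)–(A3), for $Z=X$ or $Y$ and every nonrandom $\Phi\in L^2([0,T]^2)$,*
$$E\{\hat G_{XZ}(\Phi)-G_{XZ}(\Phi)\}^2\le C\|\Phi\|^2/m.$$

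*Proof.* Put $\varrho=f/\hat f$ and $\Psi=\Phi G_{XZ}$, so that $\|\Psi\|\le C\|\Phi\|$. Given $\hat f$, the summands in (3.1) are i.i.d. Errors at distinct visits are independent and centered, so their mean is
$$\iint\Psi(s,t)\varrho(s)\varrho(t)\,ds\,dt.\tag{B.1}$$
By (A2) and (A3), their second moment is at most $C\iint\Phi(s,t)^2\varrho(s)^2\varrho(t)^2\,ds\,dt$.

Let $\pi(s)$ be the probability of the bin containing $s$, so that $m\pi(s)\asymp m^{1/2}$. Define
$$\zeta(s)=\frac{n(s)}{m\pi(s)}-1,\qquad\zeta'(s)=\zeta(s)+\frac1{m\pi(s)}.$$
The count $n(s)$ is binomial. Hence, for every positive integer $k$,
$$E|\zeta(s)|^k\le C_km^{-k/4},\qquad E\{1+\zeta'(s)\}^{-k}\le k!\,E\frac{\{m\pi(s)\}^k}{\{n(s)+1\}\cdots\{n(s)+k\}}\le k!.$$
Moreover,
$$\varrho=\frac{f\ell}{\pi}\cdot\frac1{1+\zeta'}=\{1+O(m^{-1/2})\}\Big(1-\zeta'+\frac{\zeta'^2}{1+\zeta'}\Big),$$
where the $O$ term is nonrandom and uniform by (A2). All moments of $\varrho(s)$ are therefore uniformly bounded, and the expected conditional variance of (3.1) is at most $C\|\Phi\|^2/m$.

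By Hölder's inequality, $\varrho(s)-1+\zeta(s)$ has fourth moment at most $Cm^{-2}$. It follows that
$$\varrho(s)\varrho(t)=1-\zeta(s)-\zeta(t)+R(s,t),\qquad\sup_{s,t}ER(s,t)^2\le C/m.$$
By Minkowski's inequality, the contribution of $R$ to (B.1) has second moment at most $C\|\Phi\|^2/m$.

The linear terms contribute $-\int\zeta\Psi_1$, where $\Psi_1(s)=\int\{\Psi(s,t)+\Psi(t,s)\}\,dt$. This is a centered average of $m$ i.i.d. variables. Before centering, each has second moment
$$\sum_{\text{bins }U}\Big(\int_Uf\Big)^{-1}\Big(\int_U\Psi_1\Big)^2\le L\|\Psi_1\|^2\le C\|\Phi\|^2.$$
Adding the three contributions proves the lemma. ∎

The next lemma needs no lower bound on the covariance. Let $Q$ and $W$ be symmetric with $Q,W\succeq I_K$, and define
$$\mathcal N=\bigcup_{\tau\in I}\big\{g\in\mathbb R^K:\ |g|_Q\le1,\ |\nu(\tau)g|_{W^{-1}}\le\sqrt\lambda\big\},$$
$$\Omega=\sup_{g\in\mathcal N}|\psi^{\mathrm T}g|,\qquad\omega=\sup_{g\in\mathcal N}|g|\le1,\qquad D=\operatorname{tr}W^{-1}.$$

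**Lemma 2.** *Assume (A1)–(A3), $h_2\le1$ and $\operatorname{tr}Q^{-1}\le C_0$. Let $b:I\to\mathbb R^K$ be measurable, with $|b(\tau)|_Q\le C_0$ and $\|B_\tau-b(\tau)^{\mathrm T}\phi\|\le C_0\sqrt\lambda$. Then, for all $t\in I$,*
$$E\Big|\tilde\beta_\psi(t)-\int\kappa_{h_2,t}(\tau)\,\psi^{\mathrm T}b(\tau)\,d\tau\Big|\le C\,\Omega\,\big(1+Dh_2\omega+\sqrt D\,h_2\big),$$
*where $C$ may depend on $C_0$ but not on $K$ or $\psi$.*

*Proof.* Fix $\tau$ and omit it from the notation. Put $\hat v=\lambda(\hat\nu^{\mathrm T}W^{-1}\hat\nu+\lambda Q)^{-1}\psi$. Let $w,v$ be defined as $\hat w,\hat v$ are, with $\nu$ in place of $\hat\nu$. Then
$$\lambda W\hat w=\hat\nu\hat v,\quad\hat\nu^{\mathrm T}\hat w+Q\hat v=\psi,\qquad\lambda Ww=\nu v,\quad\nu^{\mathrm T}w+Qv=\psi.\tag{B.2}$$

*Population weights.* By (B.2),
$$R^2:=\lambda|w|_W^2+|v|_Q^2=\psi^{\mathrm T}v,\qquad|\nu v|_{W^{-1}}^2=\lambda^2|w|_W^2\le\lambda R^2.$$
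If $R>0$, then $v/R\in\mathcal N$, and so $R^2\le R\Omega$. In every case,
$$\lambda|w|_W^2+|v|_Q^2\le\Omega^2,\qquad|v|\le\Omega\omega.\tag{B.3}$$

*Estimated weights.* Let $\mathcal E=\hat\nu-\nu$. Lemma 1 gives $E(x^{\mathrm T}\mathcal Ey)^2\le C|x|^2|y|^2/m$ for nonrandom $x,y$. Summing over an eigenbasis of a positive definite matrix $M$ yields
$$E|\mathcal Ey|_{M^{-1}}^2+E|\mathcal E^{\mathrm T}y|_{M^{-1}}^2\le C\operatorname{tr}(M^{-1})\,|y|^2/m.\tag{B.4}$$
Write $w'=\hat w-w$ and $v'=\hat v-v$. Subtracting the equations in (B.2) gives
$$\lambda Ww'=\hat\nu v'+\mathcal Ev,\qquad Qv'=-\hat\nu^{\mathrm T}w'-\mathcal E^{\mathrm T}w.$$
Multiply these by $w'^{\mathrm T}$ and $v'^{\mathrm T}$ respectively, and add. The terms containing $\hat\nu$ cancel, leaving
$$\lambda|w'|_W^2+|v'|_Q^2=w'^{\mathrm T}\mathcal Ev-v'^{\mathrm T}\mathcal E^{\mathrm T}w.$$
By the Cauchy–Schwarz inequality, the left side is at most $\lambda^{-1}|\mathcal Ev|_{W^{-1}}^2+|\mathcal E^{\mathrm T}w|_{Q^{-1}}^2$. Since $1/m=\lambda h_2$, (B.3) and (B.4) give
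$$E(\lambda|w'|_W^2+|v'|_Q^2)\le CS,\qquad S:=\Omega^2(Dh_2\omega^2+h_2).\tag{B.5}$$
Consequently,
$$E(\lambda|\hat w|_W^2+|\hat v|_Q^2)\le C(\Omega^2+S).\tag{B.6}$$

*Conditional bias.* By (B.2),
$$\langle\hat w,\Gamma_\tau B_\tau\rangle-\psi^{\mathrm T}b=\langle\hat w,\Gamma_\tau(B_\tau-b^{\mathrm T}\phi)\rangle-\hat v^{\mathrm T}Qb-w^{\mathrm T}\mathcal Eb-w'^{\mathrm T}\mathcal Eb.$$
The operators $\Gamma_\tau$ are uniformly bounded by (A3). By (B.6), the first two terms have expected absolute value at most $C(\Omega+\sqrt S)$. For the third, the bound is $C|w|/\sqrt m\le C\Omega$. For the fourth, (B.4) and (B.5) give
$$\big(E|w'|_W^2\big)^{1/2}\big(E|\mathcal Eb|_{W^{-1}}^2\big)^{1/2}\le C\sqrt{S/\lambda}\,\sqrt{D/m}=C\sqrt{SDh_2}.$$
These bounds are uniform in $\tau$. By (2.1), $G_{XY}(\hat\Phi)=\int\kappa_{h_2,t}(\tau)\langle\hat w(\tau),\Gamma_\tau B_\tau\rangle\,d\tau$. Integrating in $\tau$ therefore gives
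$$E\Big|G_{XY}(\hat\Phi)-\int\kappa_{h_2,t}\,\psi^{\mathrm T}b\Big|\le C\big(\Omega+\sqrt S+\sqrt{SDh_2}\big).$$

*The second batch.* This batch is independent of $\hat\Phi$. Lemma 1 and (B.6) yield
$$E\{\tilde\beta_\psi(t)-G_{XY}(\hat\Phi)\}^2\le\frac Cm\int\kappa_{h_2,t}(\tau)^2\,E|\hat w(\tau)|^2\,d\tau\le C(\Omega^2+S).$$

Finally, $\omega\le1$ and $h_2\le1$ imply $\sqrt S\le\Omega(2+Dh_2\omega)$. Also $\sqrt{SDh_2}\le\Omega(Dh_2\omega+\sqrt D\,h_2)$. The lemma follows. ∎

From now on, fix a nonnegative $\chi\in C_c^\infty(0,1)$ with maximum one. Let $\bar g_j$ be the $L^2$ projection of $g$ on the piecewise polynomials of degree less than $p$ on $j$ equal cells of $[0,1]$. Taylor's formula on each cell gives
$$\|g-\bar g_j\|\le Cj^{-p}\|g^{(p)}\|.\tag{B.7}$$
Define $\|g\|_*=\sup\{\langle g,\varphi\rangle:\varphi\in C_c^\infty(0,1),\ \|\varphi\|_{H^{a/2}}\le1\}$. The following interpolation inequality is of a standard type.

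**Lemma 3.** *If $g$ has a square integrable $p$th weak derivative on $[0,1]$ and $0<h\le1$, then*
$$\|g\|\le C\big(h^{-a/2}\|g\|_*+h^p\|g^{(p)}\|\big).$$

*Proof.* Let $j=\lceil1/h\rceil$ and $\varphi(u)=\bar g_j(u)\sum_{i=0}^{j-1}\chi(ju-i)$. Then $\varphi\in C_c^\infty(0,1)$. Equivalence of norms on polynomials of degree less than $p$, scaled to each cell, gives
$$\langle\bar g_j,\varphi\rangle\ge c\|\bar g_j\|^2,\qquad\|\varphi^{(k)}\|\le C_kj^k\|\bar g_j\|\quad(k=0,1,\dots).$$
Hölder's inequality in the Fourier domain then gives $\|\varphi\|_{H^{a/2}}\le Cj^{a/2}\|\bar g_j\|$. Hence
$$c\|\bar g_j\|^2\le\langle g,\varphi\rangle+\|g-\bar g_j\|\,\|\varphi\|\le C\|\bar g_j\|\big(j^{a/2}\|g\|_*+\|g-\bar g_j\|\big).$$
Now apply (B.7) and the triangle inequality. ∎

### B.2 Proof of Theorem 1

Here $Q=W=I_K$, the number $D=K$ is fixed, and there is no approximation error. By (B), every $g\in\mathcal N$ has $|g|\le L\sqrt\lambda$. So $\Omega\le L\sqrt\lambda=Lh_2^r$ for each coordinate vector $\psi$. Taylor's formula gives $|\int\kappa_{h_2,t}b_k-b_k(t)|\le Ch_2^r$. By Lemma 2, when $\psi$ is the $k$th coordinate vector,
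$$E|\tilde\beta_\psi(t)-b_k(t)|\le C_1h_2^r.$$

By Markov's inequality, each of the $J$ independent copies has error above $4C_1h_2^r$ with probability at most $1/4$. The median can have such an error only if at least half of the copies do. By Hoeffding's inequality, this has probability at most $e^{-J/8}\le n^{-4}$.

Take a union bound over $k$ and the grid. Moving to the nearest grid point adds an error of at most $C/n$, and the $\phi_k$ are bounded. Since $h_2^r\asymp(\log n/n)^{r/(2r+1)}$, the theorem follows. ∎

### B.3 Proof of Theorem 2

In both cases the bandwidths satisfy
$$h_1^p=h_2^r=m^{-\rho},\qquad h_2\le h_1,\qquad n^{-1}\le\lambda=h_1^{2p+\gamma}.\tag{B.8}$$
Scaling gives, for each $\varsigma\ge0$,
$$\|\kappa_{h_1,u}\|_{H^\varsigma}\le C_\varsigma h_1^{-\varsigma-1/2}.\tag{B.9}$$

*Traces.* Let $q_1\le\dots\le q_K$ be the eigenvalues of $Q$. If $k>pj$, every $k$-dimensional space of splines contains a nonzero $g$ with $\bar g_j=0$. By (B.7) and the min–max principle, $q_k\ge cj^{2p}$. Together with $q_k\ge1$, this gives $q_k\ge ck^{2p}$. Thus, uniformly in $K$,
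$$\operatorname{tr}Q^{-1}\le C,\qquad D\le\sum_{k\ge1}\{1+c(h_0k)^{2p}\}^{-1}\le C/h_0.$$

*Approximation.* For $g\in C^p[0,1]$, let $\Pi g$ be the spline whose $p$th derivative is the cellwise average of $g^{(p)}$, and whose lower derivatives agree with those of $g$ at zero. Then $(g-\Pi g)^{(p-1)}$ vanishes at every knot. Poincaré's inequality on each cell, followed by $p-1$ integrations, gives
$$\|(\Pi g)^{(p)}\|\le\|g^{(p)}\|,\qquad\|g-\Pi g\|\le Cn^{-1}\|g^{(p)}\|.\tag{B.10}$$
The same inequalities hold in the sup norm. By (C1) and (B.8), $b(\tau)=\Pi B_\tau$ satisfies the conditions of Lemma 2. Taylor's formula, first in $u$ and then in $t$, gives
$$\Big|\int\kappa_{h_2,t}(\tau)\,\psi_u^{\mathrm T}b(\tau)\,d\tau-B(u,t)\Big|\le C(n^{-1}+h_1^p+h_2^r)\le Ch_1^p.\tag{B.11}$$

We now show that in both cases, with $\psi=\psi_u$ and uniformly in $u$,
$$\Omega\le Ch_1^p,\qquad Dh_2\omega+\sqrt D\,h_2\le C.\tag{B.12}$$

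*Case (i).* The choice of $h_0$ gives
$$h_0^{2p+a}=h_1^{2p+a+1},\qquad h_0^{2p+2a}=h_1^{2p+\gamma}=\lambda,\qquad h_1^2\le h_0\le h_1.\tag{B.13}$$
Let $g\in\mathcal N$, with associated time $\tau$, and put $x=h_0^{-p-a/2}\|g\|_*$. Lemma 3 gives $\|g\|\le Ch_0^p(x+1)$. By (C2),
$$\|g\|_*^2\le Lg^{\mathrm T}\nu(\tau)g\le L\sqrt\lambda\,|g|_W\le Lh_0^{p+a}(\|g\|+h_0^p)\le Ch_0^{2p+a}(x+1).$$
So $x^2\le C(x+1)$, and $x$ is bounded. It follows that $\omega\le Ch_0^p$. By (B.9) and (B.13),
$$|\psi_u^{\mathrm T}g|=|\langle\kappa_{h_1,u},g\rangle|\le Ch_1^{-(a+1)/2}h_0^{p+a/2}=Ch_1^p.$$
Finally, $Dh_2\omega\le Ch_0^{p-1}h_2\le C$ and $\sqrt D\,h_2\le Ch_0^{-1/2}h_1\le C$. This proves (B.12).

*Case (ii).* Here $D\le C/h_1$, $h_2\le h_1$ and $\omega\le1$, which gives the second part of (B.12).

Let $g\in\mathcal N$, with associated time $\tau$, and apply (C3) at that time to $\varphi=\kappa_{h_1,u}$. By (B.9),
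$$\|\varphi^\sharp\|+h_1^p\|(\varphi^\sharp)^{(p)}\|\le Ch_1^{-a-1/2}.$$
By (B.8) and (B.10), $\|\varphi^\sharp-\Pi\varphi^\sharp\|\le Ch_1^p$ and $|\Pi\varphi^\sharp|_W\le Ch_1^{-a-1/2}$. Since $\sqrt\lambda=h_1^{p+a+1/2}$,
$$|\psi_u^{\mathrm T}g|=|\langle\varphi^\sharp,\Gamma_\tau g\rangle|\le\sqrt\lambda\,|\Pi\varphi^\sharp|_W+C\|\varphi^\sharp-\Pi\varphi^\sharp\|\le Ch_1^p.$$
This proves (B.12).

*Conclusion.* Lemma 2, (B.11) and (B.12) give $E|\tilde\beta_{\psi_u}(t)-B(u,t)|\le Cm^{-\rho}$ for all $(u,t)$. The median argument of Section B.2 fails with probability at most $n^{-4}$ at each of the $O(n^2)$ grid points. By (C1), $B$ is Lipschitz, so moving to the grid adds at most $C/n$. Since $m\asymp n/\log n$, the theorem follows. ∎

### B.4 Proof of Theorem 3

Define the bandwidths as in Theorems 1 and 2, with $n/\log n$ in place of $m$.

*Reduction to testing.* Take $f$ uniform, independent standard normal measurement errors, and a centered Gaussian predictor. Let $Y(t)=\int_{\Delta_t}\beta(s,t)X(s)\,ds$ on $I$, and $Y(t)=0$ elsewhere. Put
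$$c_0=\min(1/4,\,T-\delta_1),\qquad M=\lfloor c_0/h_2\rfloor,\qquad\chi_j(t)=\chi\{(t-\delta_1)/h_2-j+1\}\quad(1\le j\le M).$$
The $\chi_j$ have disjoint supports in $I_0=(\delta_1,\delta_1+c_0)$, and $\log M\ge c\log n$.

For $0<\eta\le1$ we construct admissible surfaces $\beta_1,\dots,\beta_M$, all with the same law of $X$. Let $P_j$ be the corresponding laws of the sample, and let $P_0$ correspond to $\beta=0$. We will verify that
$$\|\beta_j-\beta_k\|_\infty\ge c\eta h_2^r\quad(j\ne k),\qquad\mathrm{KL}(P_j\|P_0)\le C\eta^2\log n.\tag{B.14}$$
Fano's inequality (see Tsybakov, 2009, Chapter 2) says that every test among $P_1,\dots,P_M$ has maximal error probability at least
$$1-\frac{\max_j\mathrm{KL}(P_j\|P_0)+\log2}{\log M}.$$
For a small fixed $\eta$, this exceeds $1/2$ for large $n$. Apply it to the test that selects the $\beta_j$ nearest to $\check\beta$. Since $h_2^r=(\log n/n)^\rho$, (B.14) then gives the lower bound.

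*A bound on the divergence.* Given $N$ and the times, one subject's measurements are centered Gaussian, with covariance matrix $\Sigma_j$ bounded below by the identity. The divergence is at most its symmetrized version,
$$\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_j-\Sigma_0)\Sigma_j^{-1}(\Sigma_j-\Sigma_0)\}\le\tfrac12\|\Sigma_j-\Sigma_0\|_F^2.$$
The nonzero entries of $\Sigma_j-\Sigma_0$ are values of $G_{XY}$ and of the response covariance $G_{YY}$ under $\beta_j$. Averaging over the design, and using $EN^2<\infty$, gives
$$\mathrm{KL}(P_j\|P_0)\le Cn\Big[\iint(G_{XY}^2+G_{YY}^2)+\int\{G_{XY}(t,t)^2+G_{YY}(t,t)^2\}\,dt\Big].\tag{B.15}$$

*Fixed basis.* Let $X$ have covariance (2.2) with $a=2$. Then $\nu(t)$ is constant and positive definite. Take
$$\beta_j(s,t)=\eta h_2^r\chi_j(t)\,\phi_1(s-t+\delta_1).$$
For large $L$, the assumptions hold, and so does the separation in (B.14). Also,
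$$|G_{XY}(s,t)|\le C\eta h_2^r\chi_j(t),\qquad|G_{YY}(s,t)|\le C\eta^2h_2^{2r}\chi_j(s)\chi_j(t).$$
Hence (B.15) is at most $C\eta^2nh_2^{2r+1}=C\eta^2\log n$.

*General surfaces.* Let $U=(1/4,1)$. Then $U\subset\Delta_t$ for every $t\in I_0$, and $U\cap I_0=\emptyset$ because $\delta_1\ge1$. It suffices to find an admissible covariance $G$ and functions $d,z\in C_c^\infty(U)$ such that
$$Gd=z,\qquad\|z\|^2\le Ch_1^{2p+\gamma},\qquad\sup|d|\ge ch_1^p,\qquad\sup|d^{(k)}|\le Ch_1^{p-k}\quad(0\le k\le p).\tag{B.16}$$

Indeed, take $\beta_j(s,t)=\eta\chi_j(t)d(s)$, so that $B(u,t)=\eta\chi_j(t)d(t-\delta_1+u)$. The derivatives in $u$ up to order $p$ are bounded. For $k\le r\le p$, Leibniz's rule and $h_2\le h_1$ give $|\partial_t^kB|\le Ch_1^ph_2^{-k}\le C$. Thus (C1) holds, and the separation in (B.14) follows from $h_1^p=h_2^r$.

The covariances are
$$G_{XY}(s,t)=\eta z(s)\chi_j(t),\qquad G_{YY}(s,t)=\eta^2\langle z,d\rangle\chi_j(s)\chi_j(t).$$
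Here $G_{XY}(t,t)=0$ and $\langle z,d\rangle^2\le C\|z\|^2$. So (B.15) is at most $C\eta^2nh_2h_1^{2p+\gamma}=C\eta^2\log n$. It remains to establish (B.16) in the two cases.

*Construction under (C3).* Take
$$G=A,\qquad z(s)=h_1^{p+a}\chi\{(s-1/4)/h_1\},\qquad d=(1-\partial^2)^{a/2}z.$$
Then $Ad=z$ and $\|z\|^2=Ch_1^{2p+2a+1}$. Also $d(s)$ equals $h_1^p$ times the function $(h_1^2-\partial^2)^{a/2}\chi$ evaluated at $(s-1/4)/h_1$. Since $\chi^{(a)}\not\equiv0$, (B.16) holds for large $n$.

*Construction under (C2).* Let $k_0=\lceil a/2\rceil$ and
$$d_1(s)=h_1^p\chi^{(k_0)}\{(s-1/4)/h_1\},\qquad d_0(s)=h_0^p\,\chi(2s-1)\cos(s/h_0).$$
Put $d=d_1+d_0$ and $z=h_0^ad_0$. For large $n$, the functions $d_1$ and $d_0$ have disjoint supports in $U$. By (B.13), the inequalities in (B.16) hold. We must find an admissible $G$ with $Gd=z$.

Let $\sigma^2=h_0^{2p+a}=h_1^{2p+a+1}$. Since $2k_0\ge a$,
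$$\|d_1\|_{H^{-a/2}}^2\le Ch_1^{2p+2}\int|\xi|^{-a}|h_1\xi|^{2k_0}|\mathcal F\chi(h_1\xi)|^2\,d\xi\le C\sigma^2.$$
The transform $\mathcal Fd_0$ is $h_0^p/2$ times the sum of the translates by $\pm1/h_0$ of a fixed Schwartz function. Peetre's inequality,
$$(1+\xi^2)^\varsigma\le2^{|\varsigma|}(1+h_0^{-2})^\varsigma\{1+(\xi\mp1/h_0)^2\}^{|\varsigma|},$$
therefore gives $\|d_0\|_{H^\varsigma}\le Ch_0^{p-\varsigma}$ for $\varsigma=\pm a/2$. The Riemann–Lebesgue lemma gives $\|d_0\|^2\ge ch_0^{2p}$ for large $n$. Hence
$$\|d\|_{H^{-a/2}}\le C\sigma,\qquad\|z\|_{H^{a/2}}\le C\sigma,\qquad\langle z,d\rangle=h_0^a\|d_0\|^2\ge c\sigma^2.\tag{B.17}$$

Define the continuous symmetric kernel
$$G_n(s,s')=A(s,s')-\frac{(Ad)(s)\,(Ad)(s')}{\langle d,Ad\rangle}+\frac{z(s)z(s')}{\langle z,d\rangle}.$$
Then $G_nd=z$. Given $g\in L^2[0,T]$, write $g=g_\perp+yd$ with $y\in\mathbb R$ and $\langle g_\perp,Ad\rangle=0$. We have
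$$\langle g,Ag\rangle=\|g_\perp\|_{H^{-a/2}}^2+y^2\|d\|_{H^{-a/2}}^2,\qquad\langle g,G_ng\rangle=\|g_\perp\|_{H^{-a/2}}^2+\frac{\langle z,g\rangle^2}{\langle z,d\rangle}.$$
In particular $G_n$ is nonnegative definite. By (B.17), $\langle z,g\rangle^2\le C\sigma^2\langle g,Ag\rangle$, which gives the upper bound in (3.4).

For the lower bound, (B.17) gives
$$|y|\,\langle z,d\rangle\le|\langle z,g\rangle|+C\sigma\|g_\perp\|_{H^{-a/2}}.$$
Squaring and dividing by $\langle z,d\rangle$ yields $y^2\langle z,d\rangle\le C\langle g,G_ng\rangle$. Since $\|d\|_{H^{-a/2}}^2\le C\langle z,d\rangle$, we obtain $\langle g,Ag\rangle\le C\langle g,G_ng\rangle$. This proves (3.4), and hence (C2) for large $L$.

Finally, $G_n(s,s)\le A(0,0)+Ch_0^a$. A measurable centered Gaussian process with covariance $G_n$, together with the resulting response, therefore satisfies (A3) for large $L$. All the hypotheses share this covariance, so the bound holds even when it is known. ∎
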